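# A Majority Rule for Delay-Independent Optimal Power Sharing with Point Temperature Sensors in Lossless Power and Heating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Lestas obtained stable and optimal power sharing in combined power and heating networks by feeding back the average temperature of all the water in each heating area. We determine when finitely many thermometers can replace this signal. We consider lossless networks with constant mass flows, one heat pump per area, and unknown heat loads at every vertex. We ask for a smooth, finite-dimensional, time-invariant controller that shares small loads optimally and remains locally stable for all pipe transit times and small parameter errors. Each party to the sharing, either a heat source or the grid as a whole, is weighted by its optimal share. Apart from groups of exactly two equal parties, such a controller exists if and only if one party in each sharing group holds more than half of the weight and a specified vertex in each area is measured. Without a majority, no finite set of thermometers suffices, although the average temperature still does. With a majority, one thermometer per area gives small-disturbance bounds on frequency and power that do not depend on the heating networks. When the grid holds the majority, the joint optimum of the two sectors is reached without communication.

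## Nomenclature

### A. Frequently Used Parameters

| Symbol | Meaning |
|---|---|
| $M_i,\ D_i,\ Q_i$ | Inertia, damping and generation cost coefficient at bus $i$ |
| $V_v$ | Volume of heating vertex $v$ |
| $q_e,\ \ell_e$ | Mass flow and transit time of pipe $e$ |
| $k_j,\ \beta$ | Weights of heat source $j$ and of the grid |
| $\Sigma,\ \mu$ | Total weight and majority margin of a pool |

### B. Frequently Used Variables

| Symbol | Meaning |
|---|---|
| $\omega_i,\ p_i^G,\ p_i^L$ | Frequency, generation and load at bus $i$ |
| $p_a$ | Power of the heat pump in area $a$ |
| $T_v,\ h_v,\ h_v^L$ | Temperature, heat injection and heat load at vertex $v$ |

All variables are deviations from a nominal operating point.

## I. Introduction

### A. Background and motivation

Generators share a load optimally because each can measure the frequency, which takes a common value at steady state. Temperatures in a heating network do not equalize in this way. Qin and Lestas [1], [2] proposed the volume-weighted average temperature as a substitute. With it, heat pumps support the grid while the other heat sources share the resulting imbalance optimally, on any topology.

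This signal is expensive to obtain, since it involves the contents of every pipe. An operator has only a finite set of thermometers. Any common reading produces the correct steady state, but it puts the transit times of the pipes inside the feedback loop. The question is which sets of thermometers, if any, give optimal sharing and stability without knowledge of those times.

### B. Literature survey

Passivity and decentralized regulation of heating networks with several producers are studied in [3], [4], and a coupled electro-thermal model is studied in [5]. The schemes of [1] add optimal sharing of unknown loads. Yi and Lestas [6] have since treated secondary frequency control, using a weighted sum of all temperatures and a state feedback synthesized for the given network. They develop a data-driven temperature regulator in [7]. El Haskouki and Gernandt [8] give stability tests for delay systems and apply them to a heating network with one producer. These works do not determine which measurements optimal sharing requires.

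We use several established ideas. The frequency serves as a price in load-side control [9], and passivity accommodates general generation dynamics [10]. Stability independent of delay is studied by treating delay terms as independent complex variables [11], [12]. Polygon inequalities locate the zeros of a given exponential polynomial [13], [14]. A related threshold, comparing supply and demand elasticities, governs delayed real-time pricing [15]. The criteria in [11]–[15] are used there to test or stabilize particular systems. The new step here is to show that optimal sharing forces a common factor into the characteristic function of *every* controller in a general class.

### C. Contributions

Our results concern the lossless constant-flow model of Section III and both sharing objectives of [1].

First, we characterize the sets of thermometers that permit optimal sharing with local stability for all transit times and small parameter errors (Theorem 4). The answer is a majority rule, independent of topology, flows and volumes. Only a tie between exactly two parties is excluded. The necessity part covers all smooth finite-dimensional time-invariant controllers, including centralized ones (Theorem 5).

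Second, when a majority exists, we give explicit controllers with one thermometer per area. For small disturbances, their nonlinear transient bounds hold uniformly over heating networks (Theorem 7). For the joint objective, they also attain the smallest possible worst-case low-frequency gain from load to frequency (Corollary 8).

Sections II and III set up the problem. Sections IV and V state the results on stability and power sharing, Section VI treats general dynamics, and Section VII gives examples. The proofs are in the Appendix.

## II. Preliminaries

The power network is a connected graph of buses with lossless lines and constant voltage magnitudes. It is coupled to finitely many heating areas.

Area $a$ is a strongly connected directed graph with a finite vertex set $N_a$. A vertex is a well-mixed volume $V_v>0$. An edge $e$ is a pipe from $e^-$ to $e^+$, with constant flow $q_e>0$ and transit time $\ell_e\ge0$. Mass is conserved:

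$$q_v:=\sum_{e:\,e^+=v}q_e=\sum_{e:\,e^-=v}q_e .$$

Each area has one heat pump, located at vertex $v_a$ and supplied from bus $b_a$. It also has a nonempty set $\mathcal G_a\subseteq N_a\setminus\{v_a\}$ of conventional heat sources. Heat pumps and sources are called *devices*.

A closed loop is called *stable* if its linearization at the nominal point has no characteristic root with $\operatorname{Re}s\ge0$. For the retarded equations considered here, this implies local exponential stability, and a root with $\operatorname{Re}s>0$ implies instability [16].

## III. Model Formulation

### A. Electric power system

Let $\varphi_i$ be the angle deviation of bus $i$ relative to bus 1. The dynamics are

$$
\begin{aligned}
\dot\varphi_i&=\omega_i-\omega_1\quad(i\ne1),\\
M_i\dot\omega_i&=p_i^G-D_i\omega_i-p_i^L-\sum_{a:\,b_a=i}p_a-\sum_{i'}B_{ii'}\big[\sin(\eta_{ii'}+\varphi_i-\varphi_{i'})-\sin\eta_{ii'}\big],\\
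\tau_i\dot p_i^G&=-p_i^G-\omega_i/Q_i .
\end{aligned}\tag{1}
$$

The last equation holds at generator buses, and $p_i^G=0$ elsewhere. The constants $M_i,D_i,\tau_i,Q_i$ and the line susceptances $B_{ii'}=B_{i'i}$ are positive. The nominal angle differences $\eta_{ii'}=-\eta_{i'i}$ satisfy $|\eta_{ii'}|<\pi/2$ on every line. We write $x_e$ for the state of (1).

### B. Heating system

The temperatures obey

$$V_v\dot T_v(t)=\sum_{e:\,e^+=v}q_eT_{e^-}(t-\ell_e)-q_vT_v(t)+h_v(t)-h_v^L(t),\tag{2}$$

where $h_v=0$ unless $v$ is a device. An unmeasured load $h_v^L$ may act at every vertex. The model of [1] has $\ell=0$, with its heat edges and heat nodes both counted as vertices.

### C. Heat pump and sharing objectives

The coefficient of performance of each heat pump is constant. We divide the equations of its area by this constant, so that $h_{v_a}=p_a$. With $p_i^U=D_i\omega_i$ and constants $k_j>0$, define the costs

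$$J_e=\sum_i\frac{Q_i(p_i^G)^2}{2}+\sum_i\frac{(p_i^U)^2}{2D_i},\qquad J_a=\sum_{j\in\mathcal G_a}\frac{h_j^2}{2k_j}.$$

Every equilibrium has a common frequency $\omega$ and satisfies

$$\sum_i(p_i^G-p_i^U-p_i^L)=\sum_ap_a,\qquad p_a+\sum_{j\in\mathcal G_a}h_j=\sum_{v\in N_a}h_v^L .\tag{3}$$

We use the two objectives of [1] and keep their names, without prescribing how they are implemented.

- **Mode 1 (separate optimum).** For given $r_a>0$, minimize $J_e+\sum_ap_a^2/(2r_a)$ under the first constraint in (3). Then minimize each $J_a$ under the second.
- **Mode 2 (joint optimum).** Minimize $J_e+\sum_aJ_a$ under both constraints.

By the Karush–Kuhn–Tucker conditions, an equilibrium is optimal exactly when

$$\text{Mode 1:}\quad p_a=r_a\omega\ \text{ and }\ h_j/k_j\text{ is constant on }\mathcal G_a,\text{ for every }a;\tag{4a}$$

$$\text{Mode 2:}\quad h_j=-k_j\omega\ \text{ for every source }j.\tag{4b}$$

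A *pool* is a group of parties that share a load. In Mode 1, the sources of each area form a pool. In Mode 2, there is one pool, consisting of all sources and the grid. Source $j$ has weight $k_j$, and the grid has weight

$$\beta=\sum_iD_i+\sum_{\text{generators}}1/Q_i .$$

For a pool of total weight $\Sigma$, let $\mu$ be twice the largest weight minus $\Sigma$. The pool *has a majority* if $\mu>0$, that is, if one party takes more than half of the shared load.

When every pool has a majority, we define one *anchor* in each area. It is the majority source if the area contains one, and the heat pump otherwise.

**Assumption 1.** No pool consists of exactly two parties of equal weight.

### D. Generation control

Let $S$ be the set of vertices with thermometers. An *$S$-controller* is a system

$$\dot\chi=f(\chi,x_e,T_S),\qquad \big((p_a),(h_j)\big)=g(\chi,x_e,T_S),\tag{5}$$

where $\chi$ has any finite dimension and $f,g$ are $C^1$ and vanish at the origin. It may be centralized, and it may read the entire electrical state.

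Suppose that the closed loop is stable for some $\ell$. Then each small constant load determines a unique equilibrium near the origin, and this equilibrium is independent of $\ell$. The controller is *optimal* if all these equilibria satisfy (4) for the chosen mode.

A *parameter error* $\delta$ replaces $D_i$ by $D_i+\delta_i$ and multiplies the heat delivered by source $j$ by $1+\delta_j/k_j$.

**Definition 2.** A controller is *admissible* if it is optimal for $\delta=0$ and there is an $\varepsilon>0$ such that the closed loop is stable for all transit times $\ell\ge0$ and all $|\delta|<\varepsilon$.

**Remark 3 (Scope).** The design may use every nominal parameter except the transit times, which vary independently. Thermometers along a pipe are represented by additional vertices. The necessity results use optimality for loads at every vertex, including measured ones. They do not apply to controllers tuned to a known bound on the transit times, to time-varying controllers, or to measurements other than those in (5).

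## IV. Stability of the Combined Heat and Power Network

**Theorem 4 (Majority rule).** *Consider (1)–(2) in Mode 1 or Mode 2, under Assumption 1. An admissible $S$-controller exists if and only if every pool has a majority and $S$ contains every anchor.*

The mechanism is as follows. A slow oscillation that resonates with the pipes passes through a heating area almost without attenuation. The responses of the parties then add as phasors, whose lengths are fixed by optimality and whose phases are set by the transit times. They can cancel precisely when no party has a majority.

Sufficiency is proved in Theorem 7. Necessity follows from the next statement.

**Theorem 5 (Instability).** *Consider (1)–(2) under Assumption 1, with an $S$-controller that is stable for some $\ell$ and optimal. Suppose that either*

*(a) some pool has no majority, or*

*(b) every pool has a majority, but some anchor is not in $S$.*

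*Fix $\varepsilon>0$ and positive numbers $\bar\ell_e$. Then there are constants $\Theta,c_0>0$ and an error $|\delta|<\varepsilon$ in a single parameter with the following property. For every sufficiently large $L$, some transit times satisfying*

$$0\le\ell_e-L\bar\ell_e\le\Theta$$

*give a characteristic root with $\operatorname{Re}s\ge c_0/L$. In case (b), one can take $\delta=0$. The closed loop remains unstable when each of these pipes is replaced by a sufficiently fine chain of unmeasured well-mixed volumes.*

The proof is in Appendix B. The unstable oscillation grows by at least a fixed factor per transit. By the last assertion, it also occurs in lumped models such as that of [1].

The average temperature escapes this obstruction because it includes the water inside the pipes. Define

$$\mathcal V_a\bar T_a(t)=\sum_{v\in N_a}V_vT_v(t)+\sum_{e\text{ in }a}q_e\int_{t-\ell_e}^tT_{e^-}(t')\,dt',\qquad \mathcal V_a=\sum_{v\in N_a}V_v+\sum_{e\text{ in }a}q_e\ell_e .$$

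The next proposition adapts the schemes of [1] to transport delays. Its Mode 2 law is a linearized converter link.

**Proposition 6 (Average temperature).** *For any positive weights and any $\theta,B_a>0$, let*

$$\theta\dot h_j=-h_j-k_j\bar T_a\qquad(j\in\mathcal G_a),$$

*with $p_a=r_a\omega_{b_a}$ in Mode 1 and $\dot p_a=B_a(\omega_{b_a}-\bar T_a)$ in Mode 2. The closed loop with (1)–(2) is optimal, and it is stable for all $\ell\ge0$ and all small parameter errors.*

The proof is in Appendix C.

## V. Power Sharing with One Thermometer per Area

In this section every pool has a majority. Each anchor regulates its own temperature with an arbitrary gain $\kappa_a>0$, and the remaining sources follow a price signal through a filter with time constant $\theta$.

### A. Mode 1

**Scheme 1.** In area $a$, with majority source $o$, set

$$p_a=r_a\omega_{b_a},\qquad h_o=-\kappa_aT_o,\qquad \theta\dot h_j=-h_j+k_jh_o/k_o\quad(j\in\mathcal G_a\setminus\{o\}).$$

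### B. Mode 2

**Scheme 2 (the grid has the majority).** Let source $j$ read the frequency at any bus $b_j$, and choose any $r_a\ge0$. Set

$$p_a=r_a\omega_{b_a}-\kappa_aT_{v_a},\qquad \theta\dot h_j=-h_j-k_j\omega_{b_j}.$$

This scheme needs no communication. The term $r_a\omega_{b_a}$ provides immediate frequency support, and the equilibrium is still the joint optimum.

**Scheme 3 (source $o$ in area $a_*$ has the majority).** Set

$$
\begin{aligned}
h_o&=-\kappa_{a_*}T_o,&\theta\dot h_j&=-h_j+k_jh_o/k_o\quad(j\ne o),\\
\theta\dot p_{a_*}&=\beta\,(h_o/k_o+\omega_{b_{a_*}}),&\qquad p_a&=-\kappa_aT_{v_a}\quad(a\ne a_*).
\end{aligned}
$$

In Schemes 2 and 3, the filter has to be slow relative to the power network only. Linearize (1) and add $r_a(1-z_{v_a})$ to the damping at bus $b_a$, taking $r_a=0$ for Scheme 3. Let $Z(s,z)$ be the resulting transfer matrix from power injections to frequencies, and define

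$$\Lambda=\sup\frac{|Z_{ii'}(s,z)-Z_{ii'}(0,z)|}{|s|}.$$

The supremum is over buses $i,i'$, complex $|z_{v_a}|\le1$, and $s\ne0$ with $\operatorname{Re}s\ge0$. It is finite, as shown in Appendix D.

### C. Stability and optimality

Let $x$ collect $x_e$ and the controller states. Let $T_a^0$ be the initial temperature history of area $a$, and let $o_a$ be its anchor. The size of a disturbance is

$$\mathcal E=|x(0)|+\sum_a\kappa_a\|T_a^0\|_\infty+\sum_i\|p_i^L\|_\infty+\sum_v\|h_v^L\|_\infty .$$

**Theorem 7 (Power sharing).** *Consider (1)–(2), and suppose that every pool has a majority. Use Scheme 1 with any $\theta>0$, or the applicable one of Schemes 2 and 3 with*

$$\theta>2\Lambda\beta\Sigma/\mu.\tag{6}$$

*Then the controller is admissible. Moreover, there are $\mathcal E_0,\Gamma>0$ such that $\mathcal E\le\mathcal E_0$ implies*

$$|x(t)|+\sum_a\kappa_a|T_{o_a}(t)|\le\Gamma\mathcal E\qquad(t\ge0).\tag{7}$$

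*If in addition the loads converge, the whole state converges to an optimal equilibrium. For given devices in each area, $\mathcal E_0$ and $\Gamma$ are independent of the heating graphs, flows, volumes, transit times and gains $\kappa_a$.*

The proof is in Appendix D. Inequality (7) bounds the frequencies, all device powers and the anchor temperatures. Bounds on the other temperatures depend on the network.

The margin $\mu$ also determines the achievable performance. Let $H(s)$ be the linearized transfer function from $p_1^L$ to $\omega_1$ at $\delta=0$, and put

$$\gamma=\lim_{\nu_0\downarrow0}\ \sup_{\ell\ge0}\ \sup_{0\le\nu\le\nu_0}|H(\mathrm i\nu)|.$$

**Corollary 8 (Optimal low-frequency gain).** *In Mode 2 with $\mu>0$, every admissible $S$-controller has $\gamma\ge1/\mu$. The applicable one of Schemes 2 and 3, under (6), has $\gamma=1/\mu$.*

The proof is in Appendix E. Additional thermometers and communication therefore cannot improve this gain. The static gain is $1/\Sigma$, so unknown transit times cost exactly the factor $\Sigma/\mu$.

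## VI. General Passive Dynamics

The generator equation in (1) may be replaced by any finite-dimensional $C^1$ system from $\omega_i$ to $p_i^G$ with an equilibrium at the origin. We require its linearization to have a Hurwitz state matrix and a transfer function $-g_i(s)$ satisfying $\operatorname{Re}g_i(s)\ge0$ for $\operatorname{Re}s\ge0$. In this setting $g_i(0)$ replaces $1/Q_i$ in $\beta$, and optimality means (4).

**Corollary 9 (General dynamics).** *The results of Sections IV and V hold for these generators. Theorem 4 also holds if each conventional heat source responds to its command through a known stable first-order lag of unit static gain.*

The proof is in Appendix F.

## VII. Case Studies

Both examples are direct applications of the theorems and involve no simulation.

### A. Case study 1: Three boilers

Consider one area with three boilers of weight 1, on any graph. In Mode 1 there is no admissible controller, even with a thermometer at every vertex. If the weights are changed to $(3,1,1)$, a single thermometer at the large boiler suffices. Thermometers at all the other vertices together do not.

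Now return to equal weights and use Mode 2. The grid joins the pool, and it has the majority exactly when $\beta>3$. In that case one thermometer at the heat pump suffices, with no communication. For $\beta\le3$, no set of thermometers suffices. The joint optimum can thus require less information than the separate one.

### B. Case study 2: The shares reported in [1]

In Mode 2, the heat pumps take the fraction $\sum_jk_j/\Sigma$ of an electrical load step. In the first study of [1], four heat pumps each provide less than 0.035 p.u. after a loss of 1 p.u. In the second, the heating systems adjust by 1.01 p.u. after a step of 5.68 p.u.

Both fractions are below 18%. For a system (1)–(2) with such a share, the grid has the majority and $\mu>0.64\,\Sigma$. Scheme 2 then applies, and its worst-case low-frequency gain is less than 1.6 times the static gain.

## VIII. Conclusion

For lossless constant-flow networks with unknown loads at every vertex, we have determined when thermometers can replace the average temperature in robust, delay-independent optimal power sharing. Within the controller class (5), and apart from two-party ties, this is possible exactly when every pool has a majority. One specified thermometer per area is then necessary and sufficient.

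The two-party tie is not settled here. Temperature-dependent losses, varying flows and secondary frequency control are also left for future work.

## IX. Appendix

### A. Mathematical definitions and two lemmas

We write $\mathbf 1$ for the vector of ones and $*$ for convolution on $[0,\infty)$. The closed unit polydisc is the set of complex vectors whose entries have modulus at most 1. We use Hurwitz's theorem in this form: if holomorphic functions converge locally uniformly on a domain to a function that is not identically zero, every zero of the limit is a limit of their zeros.

**Lemma 10.** *Add complex numbers $y_i$ with $\operatorname{Re}y_i\ge0$ to the coefficients $D_i$. The linearization of (1) is then Hurwitz, and its static gain from any power injection to any frequency is $1/(\beta+\sum_iy_i)$.*

*Proof.* Put $g_i(s)=1/(Q_i(1+\tau_is))$ at generator buses and $g_i=0$ elsewhere. Let $\mathcal L$ be the Laplacian with weights $B_{ii'}\cos\eta_{ii'}>0$. An eigenvector with eigenvalue $s\ne0$, $\operatorname{Re}s\ge0$, satisfies

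$$\big[\operatorname{diag}(M_is+D_i+y_i+g_i(s))+\mathcal L/s\big]\omega=0 .$$

This matrix has positive definite Hermitian part. Hence $\omega=0$, and the eigenvector vanishes.

At $s=0$ the frequencies are equal. Summing the swing equations shows that $(\beta+\sum_iy_i)\omega$ equals the total injection. This gives the static gain. With no injection it gives $\omega=0$ and $\mathcal L\varphi=0$, so $\varphi=0$. ∎

**Lemma 11.** *Fix a vertex $o$ of an area and $\kappa>0$. In (2), let the net injection be $u_o-\kappa T_o$ at $o$ and $u_v$ at the other vertices. This system is exponentially stable, and*

$$\kappa T_o=\sum_vf_v*u_v+y^0,\qquad f_v\ge0,\quad\int_0^\infty f_v=1 .$$

*The free response $y^0$ tends to zero and satisfies $|y^0|\le\kappa\|T^0\|_\infty$.*

*Proof.* Suppose that $Te^{st}$ is a nonzero free solution with $\operatorname{Re}s\ge0$. At a vertex $v$ of maximal modulus,

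$$|sV_v+q_v+\kappa\,1_{v=o}|\,|T_v|\le\sum_{e:\,e^+=v}q_e|T_{e^-}|\le q_v|T_v|.\tag{8}$$

Thus $v\ne o$, and every predecessor of $v$ also has maximal modulus. This contradicts strong connectivity, which proves stability.

Since $q_e>0$, variation of constants shows that nonnegative histories and inputs give nonnegative solutions. Hence $f_v\ge0$. For a free solution $T$, applying the same fact to $\|T^0\|_\infty\mathbf 1\pm T$ bounds $y^0$. Finally, summing the equilibrium equations gives $\kappa T_o=\sum_vu_v$, so each $f_v$ has integral 1. ∎

### B. Proof of Theorem 5

In this proof, $x$ is the full closed-loop state and $\mathbf e_v$ is the coordinate vector of $T_v$. The linearization has the form

$$\mathsf E\dot x(t)=\mathsf A_\delta x(t)+\sum_eq_e\mathbf e_{e^+}\mathbf e_{e^-}^{\mathsf T}x(t-\ell_e)+d .$$

Here $\mathsf E$ is positive diagonal, and $d$ contains the negated loads in the frequency and temperature rows. Define

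$$\mathsf M_\delta(s,z)=s\mathsf E-\mathsf A_\delta-\sum_eq_ez_e\mathbf e_{e^+}\mathbf e_{e^-}^{\mathsf T},\qquad\Delta_\delta=\det\mathsf M_\delta .$$

The characteristic function is $\Delta_\delta(s,(e^{-s\ell_e})_e)$. By hypothesis, $\mathsf M_0(0,\mathbf 1)$ is invertible.

Differentiating the equilibrium with respect to the loads shows that $\mathsf M_0(0,\mathbf 1)^{-1}d$ satisfies (4), where $h_j$ and $p_a$ now denote the linearized outputs. By linearity this also holds for complex loads. We write $h_v=c_v^{\mathsf T}x$ for the linearized output of device $v$.

Assign a complex number $\xi_v$ of modulus 1 to each vertex, and set

$$z_e(\xi)=\xi_{e^-}/\xi_{e^+}.$$

We will find a closed curve of such $\xi$ on which $\Delta_\delta(0,z(\xi))$ does not vanish and has nonzero winding number. Step 4 turns this curve into an unstable root.

**Step 1: a factor common to all optimal controllers.** In Mode 2, let $\delta$ be an error in $D_1$ alone, and put

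$$\sigma(\xi)=\beta+\sum_a\sum_{j\in\mathcal G_a}k_j\,\xi_j/\xi_{v_a}.$$

In Mode 1, fix a pool $\mathcal G_a$ and any source $o$ in it. Let $\delta$ be an error in that source alone, and put $\sigma(\xi)=\sum_{j\in\mathcal G_a}k_j\xi_j/\xi_o$. We claim that

$$\Delta_\delta(0,z(\xi))=(\sigma(\xi)+\delta)\,W(\xi),\qquad W(\mathbf 1)\ne0,\tag{9}$$

where $W$ is a Laurent polynomial independent of $\delta$.

The error is a rank-one perturbation, so $\Delta_\delta(0,z(\xi))=\Delta_0(0,z(\xi))+\delta W(\xi)$ for some such $W$. It remains to prove $\Delta_0=\sigma W$. Since $\Delta_0(0,z(\mathbf 1))\ne0$, the points where $\Delta_0\ne0$ are dense in the torus. It suffices to consider those points.

Let $\mathbf b$ be the coordinate vector of $\omega_1$ in Mode 2, and let $\mathbf b=\mathbf e_o$ in Mode 1. Put $x=\mathsf M_0(0,z(\xi))^{-1}\mathbf b$. The matrices $\mathsf M_0(0,z(\xi))$ and $\mathsf M_0(0,\mathbf 1)$ differ only in temperature rows. Therefore $x$ is an ordinary linearized equilibrium for the input $\mathbf b$ together with some complex heat loads. In particular, $x$ satisfies (4).

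Multiply temperature row $v$ of $\mathsf M_0(0,z(\xi))x=\mathbf b$ by $\xi_v$ and sum over an area. The transport terms cancel by conservation of mass, leaving

$$\sum_{v\in N_a}\xi_v\,(h_v+\mathbf e_v^{\mathsf T}\mathbf b)=0 .\tag{10}$$

In Mode 2, (4b) and (10) give $p_a=\omega\sum_{j\in\mathcal G_a}k_j\xi_j/\xi_{v_a}$. The sum of the swing equations is $\beta\omega+\sum_ap_a=1$. Hence

$$\sigma(\xi)\,\omega=1 .\tag{11}$$

The perturbation is $\delta\mathbf b\mathbf b^{\mathsf T}$, so the matrix determinant lemma gives $W=\Delta_0\omega$. Thus $\sigma W=\Delta_0$.

In Mode 1 there is no electrical load, so (4a) gives $\omega=0$, $p_a=0$ and $h_j=k_j\lambda$ on $\mathcal G_a$ for some $\lambda$. Equation (10) becomes $\sigma\lambda=-1$. The perturbation is $-(\delta/k_o)\mathbf e_oc_o^{\mathsf T}$, so $W=-\Delta_0\lambda$. Again $\sigma W=\Delta_0$, which proves (9).

**Step 2: the curve in case (a).** Apply Step 1 to a pool without a majority. By Assumption 1, it has at least three parties. Starting from singletons, merge the two lightest groups as long as there are at least four. Each merged group has weight at most $\Sigma/2$. We obtain three groups with positive weights satisfying

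$$|K_1-K_2|\le K_0\le K_1+K_2,\tag{12}$$

where group 0 contains the grid in Mode 2 and the source $o$ in Mode 1.

Set $\xi_j=\zeta_1$ on group 1, $\xi_j=\zeta_2$ on group 2, and $\xi_v=1$ at all other vertices. Then $\sigma=K_0+K_1\zeta_1+K_2\zeta_2$, and $W=W(\zeta_1,\zeta_2)$ satisfies $W(1,1)\ne0$. We need a zero of $\sigma+\delta$ at which $W$ does not vanish.

For $c\in\mathbb C\setminus\{0\}$, choose $\zeta_1,\zeta_2$ with

$$\zeta_1+\zeta_1^{-1}=\frac{c^2+K_1^2-K_2^2}{K_1c},\qquad\zeta_2=\frac{c-K_1\zeta_1}{K_2}.$$

Multiplication verifies that $\zeta_2^{-1}=(c-K_1\zeta_1^{-1})/K_2$. Consequently

$$P(c)=W(\zeta_1,\zeta_2)\,W(\zeta_1^{-1},\zeta_2^{-1})$$

is a polynomial in $c,\zeta_1,\zeta_1^{-1}$ that is symmetric in the last two variables. It is therefore a Laurent polynomial in $c$. At $c=K_1+K_2$ we have $\zeta_1=\zeta_2=1$, so $P(c)=W(1,1)^2\ne0$. Hence $P$ has only finitely many zeros.

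By (12), we can choose a real $\delta$ with $|\delta|<\varepsilon$ such that

$$|K_1-K_2|<K_0+\delta<K_1+K_2,\qquad P(-K_0-\delta)\ne0 .$$

Take $c=-K_0-\delta$. The strict triangle inequalities give $\zeta_1+\zeta_1^{-1}\in(-2,2)$. Thus $\zeta_1$ is nonreal and has modulus 1. The formula for $\zeta_2^{-1}$ then gives $|\zeta_2|=1$. At this point $\sigma+\delta=0$ and $W\ne0$.

The numbers $\zeta_1,\zeta_2$ are linearly independent over $\mathbb R$, because $K_1\zeta_1+K_2\zeta_2$ is real and nonzero. So $(\arg\zeta_1,\arg\zeta_2)\mapsto\sigma+\delta$ is a local diffeomorphism. On a small circle around this point, $\sigma+\delta$ has winding number $\pm1$ and $W$ has winding number 0. By (9), this circle is the required curve.

**Step 3: the curve in case (b).** Let $o\notin S$ be an anchor. Take $\delta=0$, $\xi_o=\zeta$, and $\xi_v=1$ elsewhere. Multiply row $o$ of $\mathsf M_0(0,z(\xi))$ by $\zeta$ and divide column $o$ by $\zeta$. Since the controller does not read $T_o$, the result is

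$$\mathsf M_0(0,\mathbf 1)-(\zeta-1)\mathbf e_oc_o^{\mathsf T}.$$

It follows that

$$\Delta_0(0,z(\xi))=\Delta_0(0,\mathbf 1)\,(1-\alpha+\alpha\zeta),\qquad\alpha=-c_o^{\mathsf T}\mathsf M_0(0,\mathbf 1)^{-1}\mathbf e_o .$$

The number $\alpha$ is the equilibrium output of device $o$ under a unit heat load in its area. By (3) and (4), it equals $k_o/\Sigma$ for a source anchor and $1-\sum_{j\in\mathcal G_a}k_j/\Sigma$ for a heat pump anchor. In the latter case the majority party lies outside $\mathcal G_a$. Thus $\alpha>1/2$ in both cases, and the winding number on $|\zeta|=1$ is 1.

**Step 4: an unstable root.** Let $z(\psi)$ be the closed curve obtained in Step 2 or Step 3. Choose $\nu>0$ so small that $\Delta_\delta(\mathrm i\nu,z(\psi))$ still does not vanish and has nonzero winding number. We may also require $\Delta_\delta(\mathrm i\nu,0)\ne0$, since $\Delta_\delta(\cdot,0)$ is a nonzero polynomial.

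As $w$ increases from 0 to $\infty$, the curves

$$\psi\mapsto\Delta_\delta\big(\mathrm i\nu,(z_e(\psi)e^{-w\bar\ell_e})_e\big)$$

contract to this nonzero constant. The winding number changes, so one of these curves passes through zero, say at $\psi_0$ and $w_0\in(0,\infty)$. The entire function

$$\Psi(w)=\Delta_\delta\big(\mathrm i\nu,(z_e(\psi_0)e^{-w\bar\ell_e})_e\big)$$

satisfies $\Psi(w_0)=0$ and $\Psi(0)\ne0$.

Put $\Theta=2\pi/\nu$. For each $L$, choose $\ell_e\in[L\bar\ell_e,L\bar\ell_e+\Theta]$ with $e^{-\mathrm i\nu\ell_e}=z_e(\psi_0)$. The characteristic function evaluated at $s=\mathrm i\nu+w/L$ converges to $\Psi(w)$, locally uniformly in $w$, as $L\to\infty$. Hurwitz's theorem gives a root with $\operatorname{Re}s\ge w_0/(2L)$ for all large $L$.

Finally, fix such an $\ell$ and replace pipe $e$ by $n$ volumes of size $q_e\ell_e/n$ in series. This replaces $e^{-s\ell_e}$ by $(1+s\ell_e/n)^{-n}$, which converges to it locally uniformly in $\operatorname{Re}s>0$. A second application of Hurwitz's theorem completes the proof. ∎

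### C. Proof of Proposition 6

Every equilibrium satisfies (4) by inspection. Differentiating the definition of $\bar T_a$ gives

$$\mathcal V_a\dot{\bar T}_a=\sum_{v\in N_a}(h_v-h_v^L).$$

Consider an exponential solution of the unloaded linearization with $\operatorname{Re}s\ge0$. Then $p_a=Y_a\bar T_a$, where

$$Y_a=\mathcal V_as+\frac{\sum_{j\in\mathcal G_a}(k_j+\delta_j)}{1+\theta s}.$$

For $|\delta_j|<k_j$, this has positive real part. Hence $p_a=y_a\omega_{b_a}$, with $y_a=r_a$ in Mode 1 and $y_a=(s/B_a+1/Y_a)^{-1}$ in Mode 2. In both cases $\operatorname{Re}y_a>0$. For $|\delta_i|<D_i$, Lemma 10 gives $x_e=0$. Thus $p_a$, $\bar T_a$ and all $h_j$ vanish.

If the temperatures of an area were not all zero, (8) with $\kappa=0$ would force $s=0$. Strong connectivity then makes them equal, and $\bar T_a=0$ makes them zero. ∎

### D. Proofs of Theorems 7 and 4

**Step 1: elimination of the heating networks.** Apply Lemma 11 at each anchor. Apart from the loads, the inputs $u_v$ are linear functions of $x$. They equal $h_v$ at devices other than anchors. At an anchor, $u_v=r_a\omega_{b_a}$ in Scheme 2 and $u_v=0$ in the other schemes. Substituting for $\kappa_aT_{o_a}$ gives

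$$\dot x=A_0x+\sum_{\text{devices }v}A_v(f_v*x)+R(x)+d .\tag{13}$$

The remainder $R$ comes from (1), is $C^1$, and has $R(0)=0$ and $R'(0)=0$. The forcing $d$ is bounded by a constant times $\mathcal E$, and it converges if the loads do. This constant, the matrices and $R$ do not depend on the heating graphs, flows, volumes, transit times or $\kappa_a$.

Define $A(z)=A_0+\sum_vz_vA_v$, where $z$ is now indexed by devices.

**Step 2: $A(z)$ is Hurwitz on the closed unit polydisc.** First we check that $\Lambda$ is finite. Let $\hat A$ be the state matrix of $Z(\cdot,z)$. By Lemma 10 and compactness, $(sI-\hat A)^{-1}$ is uniformly bounded for $\operatorname{Re}s\ge0$ and $z$ in the polydisc. The identity

$$(sI-\hat A)^{-1}+\hat A^{-1}=s(sI-\hat A)^{-1}\hat A^{-1}$$

then gives $\Lambda<\infty$. Lemma 10 also gives $|Z_{ii'}(s,z)|\le1/\beta+\Lambda|s|$.

Suppose that $A(z)x=sx$ with $\operatorname{Re}s\ge0$. In this equation, $\kappa_aT_{o_a}$ stands for $\sum_vz_vu_v$, summed over the devices of area $a$. We show that $x=0$, using $|1+\theta s|\ge\max\{1,\theta|s|\}$.

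*Scheme 1.* Lemma 10 gives $x_e=0$, so $p_a=0$. In each area,

$$|h_o|\le\sum_{j\ne o}|h_j|\le\frac{\Sigma-k_o}{k_o}\,|h_o| .$$

Since $k_o>\Sigma/2$, all $h_j$ vanish.

*Scheme 2.* We have $p_a=r_a(1-z_{v_a})\omega_{b_a}-\sum_{j\in\mathcal G_a}z_jh_j$. Therefore $|\omega_i|\le(1/\beta+\Lambda|s|)\sum_j|h_j|$ at every bus. Since $\sum_jk_j=\beta-\mu$,

$$\sum_j|h_j|\le(\beta-\mu)\Big(\frac1\beta+\frac\Lambda\theta\Big)\sum_j|h_j| .$$

The coefficient is less than 1 by (6). Hence all $h_j$ vanish, and Lemma 10 gives $x_e=0$.

*Scheme 3.* Put $\lambda=h_o/k_o$ and $p=p_{a_*}$. Let $K'$ be the total weight of the other sources in area $a_*$, and let $K''$ be that of the sources in the remaining areas. Then $\mu=k_o-K'-K''-\beta$. From $|h_j|\le k_j|\lambda|$ and the anchor equations,

$$(k_o-K')|\lambda|\le|p|,\qquad\sum_{a\ne a_*}|p_a|\le K''|\lambda|\le|p| .$$

The definition of $\Lambda$ gives $\beta\omega_{b_{a_*}}=-\sum_ap_a+\rho$, with $|\rho|\le2\beta\Lambda|s||p|$. The heat pump equation becomes

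$$(1+\theta s)p=\beta\lambda-\sum_{a\ne a_*}p_a+\rho .$$

Consequently

$$|p|\le\Big(\frac{\beta+K''}{k_o-K'}+\frac{2\beta\Lambda}\theta\Big)|p|\le\Big(1-\frac\mu\Sigma+\frac{2\beta\Lambda}\theta\Big)|p| .$$

By (6), $p=0$. Then $\lambda=0$, all device powers vanish, and $x_e=0$ by Lemma 10.

**Step 3: admissibility.** The Laplace transforms $F_v$ of the $f_v$ satisfy $|F_v(s)|\le1$ for $\operatorname{Re}s\ge0$. An exponential solution of the full linearization at such an $s$ satisfies $A(F(s))x=sx$. Hence $x=0$, and Lemma 11 gives $T=0$. The closed loop is therefore stable for every $\ell$.

A small parameter error changes the matrices in (13) continuously and keeps the effective anchor gains positive. By compactness of the polydisc, Step 2 persists for all small errors, independently of $\ell$. Finally, every equilibrium of each scheme satisfies (4) by inspection.

**Step 4: a uniform bound on the resolvent.** By compactness, there are $\varrho>1$ and $c_1,c_2>0$ such that $|e^{A(z)t}|\le c_1e^{-c_2t}$ whenever all $|z_v|\le\varrho$. Expand over multi-indices $n$:

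$$e^{A(z)t}=\sum_nE_n(t)z^n .$$

Cauchy's estimate gives $|E_n(t)|\le c_1\varrho^{-|n|}e^{-c_2t}$.

Let $f^{*n}$ be the convolution product containing $n_v$ copies of each $f_v$. It is a probability measure, equal to the unit mass at 0 when $n=0$. Therefore

$$\Phi=\sum_nE_n*f^{*n}$$

converges in $L^1$ and uniformly, and $\Phi(t)\to0$. Moreover, $\|\Phi\|_1$ and $\|\Phi\|_\infty$ are at most a constant $\Gamma_0\ge1$ that does not depend on the $f_v$.

The Laplace transform of $\Phi$ is $(sI-A(F(s)))^{-1}$. Thus $\Phi$ is the fundamental solution of the linear part of (13), and

$$x=\Phi\,x(0)+\Phi*(d+R(x)).\tag{14}$$

**Step 5: the nonlinear system.** Choose a closed ball about the origin on which $R$ has Lipschitz constant at most $1/(2\Gamma_0)$. As long as $x$ stays in this ball, (14) gives

$$\sup|x|\le2\Gamma_0\big(|x(0)|+\|d\|_\infty\big).$$

Choose $\mathcal E_0$ so that the right side is smaller than the radius. Then $x$ never leaves the ball. Together with Lemma 11, this proves (7) with the stated uniformity.

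Suppose now that $d\to d_\infty$. The map $x\mapsto(\int_0^\infty\Phi)(d_\infty+R(x))$ is a contraction of the ball, with a fixed point $x_\infty$. Subtracting the fixed-point equation from (14) gives

$$\limsup_{t\to\infty}|x(t)-x_\infty|\le\tfrac12\limsup_{t\to\infty}|x(t)-x_\infty| .$$

So $x\to x_\infty$. The inputs in Lemma 11 then converge, and hence so do all temperatures. The limit is an equilibrium, which is optimal by Step 3. This proves Theorem 7.

Theorem 4 follows. The three schemes measure only the anchor temperatures, which gives sufficiency, and Theorem 5 gives necessity. ∎

### E. Proof of Corollary 8

Take $\xi$ with $\Delta_0(0,z(\xi))\ne0$. For each $\nu>0$, choose transit times with $e^{-\mathrm i\nu\ell_e}=z_e(\xi)$. By (11), $|H(\mathrm i\nu)|\to1/|\sigma(\xi)|$ as $\nu\to0$. Such $\xi$ are dense in the torus, and $\min|\sigma|=\mu$. Hence $\gamma\ge1/\mu$.

For Schemes 2 and 3, $H(s)$ is the transfer function of the system with matrix $A(z)$, evaluated at $z=F(s)$. By continuity and compactness, it suffices to bound the static response of that system to a unit injection, for all $z$ in the polydisc.

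In Scheme 2, this response satisfies

$$\Big[\beta+\sum_ar_a(1-z_{v_a})+\sum_jk_jz_j\Big]\omega=1 .$$

In Scheme 3, with $z_*=z_{v_{a_*}}$, it satisfies

$$\Big[k_o+\sum_{j\in\mathcal G_{a_*}\setminus\{o\}}k_jz_j+z_*\Big(\beta+\sum_{j\notin\mathcal G_{a_*}}k_jz_j\Big)\Big]\omega=z_* .$$

Each bracket has real part at least $\mu$, so $|\omega|\le1/\mu$. ∎

### F. Proof of Corollary 9

The preceding proofs use the generators only through their $C^1$ regularity, their Hurwitz linearizations, the inequality $\operatorname{Re}g_i\ge0$, and the static gains $g_i(0)$. This proves the first assertion.

Now give the heat sources lags. Necessity is unchanged, since the lag states can be included in $\chi$. For sufficiency, use the schemes to generate the commands. At a source that is not an anchor, the lag contributes a factor of modulus at most 1 for $\operatorname{Re}s\ge0$. The inequalities in Step 2 of Appendix D remain valid.

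For a source anchor $o$ with lag $\tau$, use the command $-\kappa T_o$. In the other control laws, replace $h_o$ by $\tilde h_o$, where $\tau\dot{\tilde h}_o=-\tilde h_o+h_o$. The equilibria are unchanged.

Consider an exponential solution with $\operatorname{Re}s\ge0$. The argument in (8), with $T_o=0$, shows that the other temperatures of the area can be eliminated. This gives

$$YT_o=h_o+\sum_{v\ne o}\phi_vu_v ,$$

where $Y$ and $\phi_v$ depend on $s$ but not on $\kappa$. The transforms in Lemma 11 are $F_o=\kappa/(Y+\kappa)$ and $F_v=\kappa\phi_v/(Y+\kappa)$. They have modulus at most 1 for every $\kappa>0$. Letting $\kappa\to\infty$ shows that $\operatorname{Re}Y\ge0$ and $|\phi_v|\le1$.

Put $\mathcal K=\kappa/(1+\tau s)$. Then

$$\tilde h_o=-\sum_{v\ne o}z_vu_v,\qquad z_v=\frac{\mathcal K\phi_v}{(1+\tau s)(Y+\mathcal K)} .$$

Since $|Y+\mathcal K|\ge\operatorname{Re}\mathcal K\ge\kappa/|1+\tau s|^2$, we have $|z_v|\le1$. Step 2 of Appendix D therefore applies with $\tilde h_o$ in place of $h_o$, and it gives $x_e=0$ and $u_v=0$. Then $(Y+\mathcal K)T_o=0$, so the whole solution vanishes. Small parameter errors are handled as in Step 3 of Appendix D. ∎
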